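\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F_\beta}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\title[A Blaschke--Petkantschin Duality]{A Blaschke--Petkantschin Duality and Higher Moments of Random Convex Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forrester [arXiv:1701.04505] obtained the Blaschke--Petkantschin formula over the real, complex and quaternion numbers, and from it the moments of the content of a random simplex. Both results concern at most $N+1$ points in $N$ dimensions. We show that the formula is the case $r=0$ of a Fourier duality between $N+r+1$ points in an $N$-dimensional flat and their Gale transform, valid for Schwartz functions in ambient dimension $n\ge\max(N,r)$. For independent points that are Gaussian, or beta distributed in a ball of dimension at least two, we express each moment of positive real order of the volume of the convex hull as an integral over the Gale transform, regularised in the beta case. For $N+2$ uniform points in the unit ball of $\R^N$, each positive integer moment reduces to one elementary integral and belongs to $\Q[\pi,1/\pi]$. For any number of independent copies of an orthogonally invariant point of $\R^N$ with $2m$ finite moments, the joint moments of order $m$ of the intrinsic volumes are given by an integral of dimension at most $m(m+1)$, whose integrand is formed algebraically from averages over a single point.
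\end{abstract}

\maketitle

\section{Introduction}\label{s1}
Up to a linear map, a family of vectors is determined by the linear relations it satisfies. Let $\F$ denote the real, complex or quaternion numbers for $\beta=1,2,4$, and let $\M_{p\times l}$ be the space of $p\times l$ matrices over $\F$. If $Z\in\M_{N\times l}$ has rank $N$ and $l=N+r$, then the relations between its columns are recorded by a matrix $U\in\M_{r\times l}$ of rank $r$ with
\[
ZU^\dagger=0.
\]
The columns of $U$ are called a Gale transform of the columns of $Z$.

The Blaschke--Petkantschin formula belongs to the case $r=0$, in which there are no relations. To state it, put
\[
|Z|=(\det ZZ^\dagger)^{1/2},
\]
where for $\beta=4$ each doubly degenerate eigenvalue is counted once. On square matrices $|\cdot|$ is multiplicative. Let $[\dd A]$ be the invariant probability measure on the Stiefel manifold $\mathcal V_{p,n}=\{A\in\M_{n\times p}:A^\dagger A=I\}$, and let $\sigma_j=2\pi^{j/2}/\Gamma(j/2)$. For $p\le n$, and $g$ integrable or non-negative,
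\begin{equation}\label{BP}
\int_{\M_{n\times p}}g(M)\,(\dd M)=\prod_{i=0}^{p-1}\frac{\sigma_{\beta(n-i)}}{\sigma_{\beta(p-i)}}
\int_{\mathcal V_{p,n}}[\dd A]\int_{\M_{p\times p}}g(AZ)\,|Z|^{\beta(n-p)}\,(\dd Z).
\end{equation}
For all three values of $\beta$ this is due to Forrester \cite[Prop.~4]{Fo17}, who followed Moghadasi \cite{Mo12} in using matrix polar decomposition. He also gave the affine version, and computed the moments of the content of $k\le N+1$ Gaussian or uniform points in $\F^N$, extending results of Kingman \cite{Ki69} and Miles \cite{Mi71}. The related formulas of Rubin \cite{Ru18} allow the number of vectors to be smaller than the dimension of the subspace containing them, but not larger.

For $k>N+1$ the convex hull need not be a simplex, and much less is known. Its expected volume has been computed for beta distributed points by Kabluchko, Temesvari and Th\"ale \cite{KTT19}, and there is an extensive theory of expectations with unequal parameters \cite{KS25}. It is pointed out in \cite[Remark 1.4]{KS25} that explicit higher moments are unknown outside special cases. One such case is the uniform distribution in a disc. There Marckert's recursion \cite{Ma17} gives the law of the number of vertices, and so, by an identity of Buchta \cite{Bu05}, the integer moments of the area.

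Our purpose is to remove the restriction on the number of points, both from \eqref{BP} and from the moment formulas. In Section \ref{s2} polar decomposition is used to attach to each homogeneous function $F(Z)$ a dual function $F^*(U)$. In Section \ref{s3} we prove that, for Schwartz test functions and $n\ge\max(N,r)$, the Fourier transform exchanges the integrals weighted by $F$ and $F^*$ (Propositions \ref{linear} and \ref{affine}). The two formulas of \cite{Fo17} are the case $r=0$.

Section \ref{s4} contains three applications. Proposition \ref{beta} extends the moment formulas of \cite{Fo17,Mi71} for beta distributed points to every $k\ge N+1$ and every real order $h>0$, over all three number fields. The result is a regularised integral of a product of Bessel functions, and is most useful when $r=k-N-1$ is small. For $N+2$ uniform points in the ball of $\R^N$, or on its boundary when $N\ge3$, we evaluate it in finite terms for every positive integer order (Proposition \ref{single} and Corollary \ref{closed}). For general $k$ we do not have an evaluation in finite terms. Instead, Proposition \ref{allk} reduces all joint moments of order $m$ of the intrinsic volumes to an integral whose dimension is bounded independently of $k$ and $N$. It applies to independent samples from any orthogonally invariant law on $\R^N$ with $2m$ finite moments.

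\section{Duality Implied by Matrix Polar Decomposition}\label{s2}
Fix $N\ge1$ and $r\ge0$, and set $l=N+r$ and $k=l+1$. We write $\|\cdot\|$ for the Euclidean norm, and agree that $|U|=1$ when $U$ has no rows. A Borel function $F$ on the matrices of rank $N$ in $\M_{N\times l}$ has \emph{degree $h$} if $F(Z)/|Z|^h$ is bounded and
\[
F(TZ)=|T|^hF(Z)\qquad\text{for all invertible }T\in\M_{N\times N}.
\]
In the polar decomposition $Z=(ZZ^\dagger)^{1/2}Q$ the matrix $Q$ has orthonormal rows, and $F(Z)=|Z|^hF(Q)$, where $F(Q)$ depends only on the row space. We can therefore define a function $F^*$ of degree $h$ on $\M_{r\times l}$ by
\begin{equation}\label{dual}
\frac{F^*(U)}{|U|^h}=\frac{F(Z)}{|Z|^h}\qquad\text{when $Z,U$ have full rank and }ZU^\dagger=0.
\end{equation}
If in addition $|Z|=|U|$ we call $(Z,U)$ a \emph{dual pair}, and then $F^*(U)=F(Z)$. Duals are computed from the following forms of Jacobi's theorem on complementary minors. A subscript $J$ selects the columns labelled by $J$.

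\begin{proposition}\label{jacobi}
Let $(Z,U)$ be a dual pair, let $T\in\M_{l\times l}$ be invertible, and let $J\subset\{1,\dots,l\}$ have $r$ elements. Then
\begin{equation}\label{jac}
|ZT|=|T|\,|U(T^\dagger)^{-1}|,\qquad |Z_{J^c}|=|U_J|.
\end{equation}
Consequently, for $F$ of degree $h$,
\begin{equation}\label{cov}
F(ZT)=|T|^hF^*\big(U(T^\dagger)^{-1}\big).
\end{equation}
\end{proposition}

\begin{proof}
Removing the Hermitian factors from the polar decompositions of $Z$ and $U$ divides both sides of each identity in \eqref{jac} by $|Z|=|U|$. So we may suppose that the matrix $O$ obtained by stacking $Z$ over $U$ is unitary. For $W=OTT^\dagger O^\dagger$, the Schur complement formula gives $\det W_{11}=\det W\,\det (W^{-1})_{22}$, which is the first identity. For the second, unitarity gives
\[
Z_{J^c}^\dagger Z_{J^c}=I-U_{J^c}^\dagger U_{J^c},\qquad U_JU_J^\dagger=I-U_{J^c}U_{J^c}^\dagger,
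\]
and the right-hand sides have equal determinants. For $\beta=4$ these determinant identities are applied to the complex representation, and square roots are taken. Finally, $ZT$ and $U(T^\dagger)^{-1}$ have orthogonal row spaces, so \eqref{cov} follows from \eqref{dual} and \eqref{jac}.
\end{proof}

To pass to points $x_1,\dots,x_k\in\F^N$ we use the conventions
\begin{equation}\label{conv}
Z=[x_i-x_k]_{i=1}^l,\qquad U=[u_i]_{i=1}^l,\qquad u_k=-(u_1+\dots+u_l).
\end{equation}
For an $r$-element set $J\subset\{1,\dots,k\}$, choose $i_0\notin J$ and put
\[
\Delta_J=\big|[x_i-x_{i_0}]_{i\notin J\cup\{i_0\}}\big|.
\]
This has degree one. It is the content, in the sense of \cite{Fo17}, of the simplex that remains when the points labelled by $J$ are omitted. For $\beta=1$ it is $N!$ times the volume of that simplex, and the volume $V$ of the whole convex hull also has degree one.

\begin{corollary}\label{volume}
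We have $\Delta_J^*=|[u_j]_{j\in J}|$. If $\beta=1$, $r\ge1$ and $v\in\R^r\setminus\{0\}$ is fixed, then for almost every $U$
\begin{equation}\label{Vstar}
N!\,V^*(U)=\sum_{J\,:\,v\in\operatorname{pos}\{u_j:j\in J\}}\big|\det[u_j]_{j\in J}\big|,
\end{equation}
where $J$ runs over $r$-element sets and $\operatorname{pos}$ denotes the positive hull.
\end{corollary}

\begin{proof}
For $k\notin J$ the first statement is contained in \eqref{jac}. Taking $x_j$ as base point in place of $x_k$ replaces $Z$ by $ZT$ with $|T|=1$. Since $ZU^\dagger=\sum_{i=1}^kx_iu_i^\dagger$ does not depend on the base point, $U(T^\dagger)^{-1}=[u_i]_{i\ne j}$. By \eqref{jac} the new matrices again form a dual pair, which settles the remaining $J$.

For \eqref{Vstar} we use the standard description of a regular triangulation by a Gale transform. For almost every $U$, any $r$ of $u_1,\dots,u_k$ are independent and $v$ is not in the span of any $r-1$ of them. Take points $x_i$ for which $(Z,U)$ is a dual pair, and heights $\omega_i$ with $\sum\omega_iu_i=v$. All solutions of this equation are obtained by subtracting from $\omega_i$ the value at $x_i$ of an affine function, and no solution has more than $N+1$ zeros. Hence the lower facets of the convex hull of the points $(x_i,\omega_i)$ are simplices. The set $J^c$ labels one of them precisely when some non-negative solution is supported on $J$. The lower facets project to a triangulation of the convex hull of the $x_i$, and adding the volumes gives \eqref{Vstar}.
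\end{proof}

We also need a Gaussian normalisation. Let $G_p\in\M_{p\times l}$ have density $\pi^{-\beta pl/2}e^{-\|G_p\|^2}$, and write $\langle\cdot\rangle$ for expectations. Gram--Schmidt orthogonalisation of the rows shows that $|G_p|^2$ is a product of independent gamma variables with parameters $\beta(l-i)/2$, $0\le i<p$. Thus, for $h>-\beta(l-p+1)$,
\begin{equation}\label{cp}
c_p:=\langle|G_p|^h\rangle=\prod_{i=0}^{p-1}\frac{\Gamma\big((\beta(l-i)+h)/2\big)}{\Gamma\big(\beta(l-i)/2\big)}.
\end{equation}

\section{Blaschke--Petkantschin Duality}\label{s3}
\subsection{Blaschke--Petkantschin Duality --- Linear Version}
The Fourier transform is normalised by
\[
\hat g(Y)=\int g(M)\,e^{-2\pi\ii\operatorname{Re}\Tr Y^\dagger M}\,(\dd M),
\]
where $\Tr$ is the sum of the diagonal entries in $\F$.

\begin{proposition}\label{linear}
Let $n\ge\max(N,r)$, let $F$ have degree $h=\beta(n-l)$, and let $g$ be a Schwartz function on $\M_{n\times l}$. Then
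\begin{multline}\label{main}
\frac{\pi^{Nh/2}}{c_N}\int_{\mathcal V_{N,n}}[\dd A]\int_{\M_{N\times l}}g(AZ)\,F(Z)\,(\dd Z)\\
=\frac{\pi^{rh/2}}{c_r}\int_{\mathcal V_{r,n}}[\dd B]\int_{\M_{r\times l}}\hat g(BU)\,F^*(U)\,(\dd U).
\end{multline}
\end{proposition}

\begin{proof}
Let $Q$ and $Q'$ be the first $N$ and the last $r$ rows of a Haar distributed unitary matrix in $\M_{l\times l}$. Applying \eqref{BP} to $Z^\dagger$ shows that the left-hand side of \eqref{main} is a constant multiple of
\[
\Big\langle F(Q)\int_{\mathcal V_{N,n}}[\dd A]\int_{\M_{N\times N}}g(ATQ)\,|T|^{h+\beta(l-N)}\,(\dd T)\Big\rangle.
\]
The exponent equals $\beta(n-N)$. So \eqref{BP} can be used again, now from right to left, to give a constant multiple of
\begin{equation}\label{mid}
\Big\langle F(Q)\int_{\M_{n\times N}}g(MQ)\,(\dd M)\Big\rangle.
\end{equation}
The same steps with absolute values justify the changes in the order of integration. For $g=e^{-\pi\|\cdot\|^2}$ and $F=|\cdot|^h$, both \eqref{mid} and the left-hand side of \eqref{main} equal one, so the constant is one. In the same way the right-hand side of \eqref{main} equals
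\begin{equation}\label{mid2}
\Big\langle F^*(Q')\int_{\M_{n\times r}}\hat g(M'Q')\,(\dd M')\Big\rangle.
\end{equation}
The maps $M\mapsto MQ$ and $M'\mapsto M'Q'$ are isometries onto complementary orthogonal subspaces of $\M_{n\times l}$. By Fourier inversion, the integral of $g$ over a subspace equals that of $\hat g$ over its orthogonal complement. As $F(Q)=F^*(Q')$, the expressions \eqref{mid} and \eqref{mid2} agree.
\end{proof}

\begin{remark}
For $r=0$ and $F=|\cdot|^h$, the right-hand side of \eqref{main} is $\hat g(0)=\int g$ and the constant on the left is that of \eqref{BP}, so \eqref{BP} is recovered. The use of the Fourier transform to pass to orthogonal complements in an average over a Grassmannian is familiar in real integral geometry. See \cite{Mi06}, and compare the functional equations for zeta integrals on rectangular matrices in \cite{OR06,Ru06}.
\end{remark}

\subsection{Blaschke--Petkantschin Duality --- Affine Version}
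Let $A^\perp$ denote the orthogonal complement of the column space of $A$.

\begin{proposition}\label{affine}
Let $n$, $h$ and $F$ be as in Proposition \ref{linear}, and let $g$ be a Schwartz function on $(\F^n)^k$. With the conventions \eqref{conv},
\begin{multline}\label{mainaff}
\frac{\pi^{Nh/2}}{c_N}\int_{\mathcal V_{N,n}}[\dd A]\int_{A^\perp}\dd y\int_{(\F^N)^k}g(Ax_1+y,\dots,Ax_k+y)\,F(Z)\prod_{i=1}^k\dd x_i\\
=\frac{\pi^{rh/2}}{c_r}\int_{\mathcal V_{r,n}}[\dd B]\int_{\M_{r\times l}}\hat g(Bu_1,\dots,Bu_k)\,F^*(U)\,(\dd U).
\end{multline}
\end{proposition}

\begin{proof}
Apply \eqref{main} to the Schwartz function
\[
g_0(z_1,\dots,z_l)=\int_{\F^n}g(z_1+v,\dots,z_l+v,v)\,\dd v,
\]
whose Fourier transform at $(y_1,\dots,y_l)$ is $\hat g(y_1,\dots,y_l,-\sum y_i)$. On the left-hand side, substitute $v=Ax_k+y$ with $y\in A^\perp$.
\end{proof}

For $r=0$ this is the affine formula \cite[Prop.~5]{Fo17}.

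\section{Applications}\label{s4}
\subsection{Moments of Real Order}
In this subsection $h>0$ is real, and $F$ is a continuous function on $\M_{N\times l}$ of degree $h$. We regard it as a function of $x_1,\dots,x_k$ through \eqref{conv}. The main examples are $\prod_J\Delta_J^{h_J}$ with $h_J\ge0$ and $\sum h_J=h$, and $(N!V)^h$ for $\beta=1$. Their duals are read off from Corollary \ref{volume}. Put
\[
a=\frac{\beta r+h}2,\qquad C_0=\pi^{-\beta rl/2}\,\frac{c_N}{c_r}.
\]
For a centred Gaussian $g$ the ambient dimension enters \eqref{mainaff} only through $h$. The resulting identity holds for all $h>0$, as we now verify.

\begin{proposition}\label{gauss}
Let $x_1,\dots,x_k\in\F^N$ be independent, with densities proportional to $e^{-\|x\|^2/\tau_i}$, where $\tau_i>0$. Then
\begin{equation}\label{G}
\langle F\rangle=C_0\Big(\sum_{i=1}^k\frac1{\tau_i}\Big)^a\prod_{i=1}^k\tau_i^a\int_{\M_{r\times l}}F^*(U)\,e^{-\sum_{i=1}^k\tau_i\|u_i\|^2}\,(\dd U).
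\end{equation}
\end{proposition}

\begin{proof}
The matrix $Z$ is distributed as $G_N\Sigma^{1/2}$, where $\Sigma=[\tau_i\delta_{ij}+\tau_k]_{i,j=1}^l$. The two factors in the polar decomposition of $G_p$ are independent. With $Q,Q'$ as in the proof of Proposition \ref{linear}, it follows from \eqref{cov} that
\[
\frac{\langle F(G_N\Sigma^{1/2})\rangle}{c_N}=\langle F(Q\Sigma^{1/2})\rangle
=(\det\Sigma)^{h/2}\langle F^*(Q'\Sigma^{-1/2})\rangle,
\]
and the last average is $\langle F^*(G_r\Sigma^{-1/2})\rangle/c_r$. The density of $G_r\Sigma^{-1/2}$ is
\[
\pi^{-\beta rl/2}(\det\Sigma)^{\beta r/2}e^{-\Tr U\Sigma U^\dagger}.
\]
It remains to note that $\Tr U\Sigma U^\dagger=\sum_{i=1}^k\tau_i\|u_i\|^2$ and $\det\Sigma=(\sum_{i=1}^k1/\tau_i)\prod_{i=1}^k\tau_i$.
\end{proof}

\begin{remark}
For real points, the fact that a Gaussian sample has a Gaussian Gale transform was used by Frick, Newman and Pegden \cite{FNP25} to study Radon partitions. A linear version is developed in \cite{Ka26}, and correlated samples of $N+2$ points are treated in \cite{Ba26}. Formula \eqref{G} is a version of that fact which keeps track of volumes.
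\end{remark}

Let $P_\gamma$ be the beta law on the unit ball of $\F^N$, with density proportional to $(1-\|x\|^2)^{\gamma-\beta N/2}$. The value $\gamma=\beta N/2$ gives the uniform distribution on the ball, and for $\gamma=\beta N/2-1$ we mean the uniform distribution on the sphere. Define
\[
j_\nu(t)=t^{-\nu}J_\nu(2t)=\sum_{p=0}^\infty\frac{(-t^2)^p}{p!\,\Gamma(\nu+p+1)}.
\]

\begin{proposition}\label{beta}
Let $x_1,\dots,x_k\in\F^N$ be independent with laws $P_{\gamma_i}$, where $\gamma_i\ge\max(0,\beta N/2-1)$. Set $\nu_i=\gamma_i+a$ and $b=Nh/2+\sum_i\gamma_i$, and let
\begin{equation}\label{C}
C=C_0\,\frac{\Gamma(a+b+1)}{\Gamma(b+1)}\prod_{i=1}^k\Gamma(\gamma_i+1).
\end{equation}
Then, for every continuous $F$ of degree $h>0$,
\begin{equation}\label{B}
\langle F\rangle=C\lim_{\varepsilon\downarrow0}\int_{\M_{r\times l}}F^*(U)\prod_{i=1}^kj_{\nu_i}(\|u_i\|)\,e^{-\varepsilon\|u_i\|^2}\,(\dd U).
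\end{equation}
\end{proposition}

\begin{proof}
We recognise \eqref{G} as a Laplace transform and invert it. For $R\in(0,\infty)^k$ define
\begin{multline*}
\Lambda(R)=\int_0^{\min R_i}\frac{\rho^{a-1}}{\Gamma(a)}\prod_{i=1}^k\frac{(R_i-\rho)^{\gamma_i}}{\Gamma(\gamma_i+1)}\\
\times\Big\langle F\big(\sqrt{R_1-\rho}\,x_1,\dots,\sqrt{R_k-\rho}\,x_k\big)\Big\rangle\,\dd\rho.
\end{multline*}
This function is continuous and bounded by a polynomial. When all $R_i=1$ the average equals $(1-\rho)^{Nh/2}\langle F\rangle$, and the Euler beta integral gives
\begin{equation}\label{L1}
\Lambda(1,\dots,1)=\frac{C_0}{C}\,\langle F\rangle.
\end{equation}

Suppose $x$ has law $P_\gamma$ and $R$ is independent of $x$, with density proportional to $R^\gamma e^{-R/\tau}$. Then $\|x\|^2$ is a beta variable with parameters $\beta N/2$ and $\gamma+1-\beta N/2$, and is equal to one in the case of the sphere. So $R\|x\|^2/\tau$ is a gamma variable with parameter $\beta N/2$, and $\sqrt R\,x$ has density proportional to $e^{-\|\cdot\|^2/\tau}$.

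Now integrate $\Lambda(R)e^{-\sum R_i/\tau_i}$ over $R$, shifting each $R_i$ by $\rho$. The integration over $\rho$ gives $(\sum1/\tau_i)^{-a}$. By the previous paragraph, the other integrations give $\prod\tau_i^{\gamma_i+1}$ times the Gaussian average \eqref{G}. Therefore
\begin{equation}\label{Lap}
\int\Lambda(R)\prod_{i=1}^k\tau_i^{-\nu_i-1}e^{-R_i/\tau_i}\,\dd R_i=C_0\int F^*(U)\,e^{-\sum\tau_i\|u_i\|^2}\,(\dd U).
\end{equation}
Both sides converge absolutely and locally uniformly for $\operatorname{Re}\tau_i>0$, so \eqref{Lap} holds throughout that region.

In each variable $\tau_i$ apply, with $\nu=\nu_i$, the functional
\[
f\mapsto\sum_{p=0}^\infty\frac{f^{(p)}(\varepsilon)}{p!\,\Gamma(\nu+p+1)}
=\frac1{2\pi\ii}\oint_{|\tau-\varepsilon|=\varepsilon/2}f(\tau)\sum_{p=0}^\infty\frac{(\tau-\varepsilon)^{-p-1}}{\Gamma(\nu+p+1)}\,\dd\tau.
\]
The contour form shows that it may be taken under the integrals. It sends $e^{-\tau t^2}$ to $j_\nu(t)e^{-\varepsilon t^2}$, so the right-hand side of \eqref{Lap} becomes $C_0$ times the integral in \eqref{B}. Termwise integration gives
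\[
\tau^{-\nu-1}e^{-R/\tau}=\int_0^\infty e^{-\tau z}z^\nu j_\nu(\sqrt{Rz})\,\dd z.
\]
By Weber's integral \cite[(10.22.67)]{DLMF}, this function of $\tau$ is sent to
\begin{align*}
K_{\nu,\varepsilon}(R)&=R^{-\nu/2}\int_0^\infty e^{-\varepsilon z}J_\nu(2\sqrt z)J_\nu(2\sqrt{Rz})\,\dd z\\
&=\varepsilon^{-1}R^{-\nu/2}e^{-(1+R)/\varepsilon}I_\nu(2\sqrt R/\varepsilon).
\end{align*}
The power series of $I_\nu$ shows that $K_{\nu,\varepsilon}\ge0$ and $\int_0^\infty R^\nu K_{\nu,\varepsilon}(R)\,\dd R=1$. The bound $I_\nu(z)\le(z/2)^\nu e^z/\Gamma(\nu+1)$ gives
\[
K_{\nu,\varepsilon}(R)\le\varepsilon^{-\nu-1}e^{-(1-\sqrt R)^2/\varepsilon}/\Gamma(\nu+1).
\]
So $K_{\nu,\varepsilon}$ is an approximate identity at $R=1$ for continuous functions of polynomial growth. The transformed left-hand side of \eqref{Lap} therefore tends to $\Lambda(1,\dots,1)$, and \eqref{L1} completes the proof.
\end{proof}

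\begin{remark}
For $r=0$ there is no integration, and \eqref{B} reads
\[
\langle|Z|^h\rangle=c_N\frac{\Gamma(b+h/2+1)}{\Gamma(b+1)}\prod_{i=1}^{N+1}\frac{\Gamma(\gamma_i+1)}{\Gamma(\gamma_i+h/2+1)}.
\]
This contains the simplex formulas of \cite{Mi71} and \cite[\S4.3]{Fo17}. In the formula for the sphere in the latter, the second argument of the beta function should be $\beta N(n+1)/2-N$.

For $r=1$ and any $\beta$, take $F=\prod_i\Delta_{\{i\}}^{h_i}$ with $0\le h_i<\nu_i+\frac12-\beta$. The functions $f_i(u)=\|u\|^{h_i}j_{\nu_i}(\|u\|)$ are then bounded and integrable on $\F$, and \eqref{B} is $C$ times their convolution at the origin. Hence $\langle F\rangle=C\int_{\F}\prod_i\hat f_i(y)\,\dd y$, a single radial integral.
\end{remark}

\subsection{Moments of the Volume --- $N+2$ Points}
Let $\beta=1$ and $k=N+2$, and let all the points have the same law $P_\gamma$, with $\gamma>0$ and $\gamma\ge N/2-1$. Then $\nu=\gamma+(h+1)/2$ and $b=k\gamma+Nh/2$, and \eqref{C} becomes
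\begin{equation}\label{C1}
C=\frac{\Gamma(\gamma+1)^k}{\pi^{(N+1)/2}}\,\frac{\Gamma(b+(h+3)/2)}{\Gamma(b+1)}\prod_{i=2}^N\frac{\Gamma((i+h)/2)}{\Gamma(i/2)}.
\end{equation}
Write $j_\nu^{*p}$ for the $p$-fold convolution of $j_\nu$ on $(0,\infty)$. For $\operatorname{Im}y>0$ define
\[
L(y)=\frac{\ii}{\pi}\int_{-1}^1\frac{(1-x^2)^{\nu-1/2}}{y-x}\,\dd x,
\]
and extend $L$ continuously to real $y$. Its real part is $(1-y^2)^{\nu-1/2}$ on $[-1,1]$ and zero on the rest of the real line.

\begin{proposition}\label{single}
In this setting, for every real $h>0$,
\begin{equation}\label{S1}
\langle(N!V)^h\rangle=C\sum_{p=1}^{k-1}\binom kp\int_0^\infty t^h\,j_\nu^{*p}(t)\,j_\nu^{*(k-p)}(t)\,\dd t.
\end{equation}
If $h=m$ is a positive integer and $q=\lceil m/2\rceil$, then
\begin{multline}\label{S2}
\langle(N!V)^m\rangle=\frac{C}{2^m\pi}\Big(\frac{\sqrt\pi}{2\Gamma(\nu+\frac12)}\Big)^k\sum_{p=1}^{k-1}\binom kp\\
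\times\int_{-1}^1\Big[(-\ii\partial_y)^qL^p\Big]\Big[(\ii\partial_y)^{m-q}\big(\overline L^{\,k-p}-(-L)^{k-p}\big)\Big]\,\dd y.
\end{multline}
\end{proposition}

\begin{proof}
By \eqref{Vstar} with $v=1$, the quantity $N!V^*$ is the sum of the positive $u_i$. Since $\sum u_i=0$, the second largest $|u_i|$ is at least $1/(k-1)$ times the largest. Hence $(V^*)^h$ is at most a constant times $\prod_i(1+|u_i|)^{h/2}$. The asymptotics of the Bessel function give
\begin{equation}\label{decay}
j_\nu(t)=O\big((1+t)^{-\nu-1/2}\big),\qquad \nu+\tfrac12=\gamma+1+\tfrac h2.
\end{equation}
As $\gamma>0$, dominated convergence allows us to put $\varepsilon=0$ in \eqref{B}. Splitting the integral according to the number $p$ of positive $u_i$, and calling their sum $t$, gives \eqref{S1}.

Let $h=m$. By \eqref{decay}, $t^ij_\nu$ lies in $L^1\cap L^2$ for $i\le m/2$, and in $L^2$ for $i=q$. The function $t^qj_\nu^{*p}$ is a linear combination of convolutions of functions $t^ij_\nu$ whose exponents sum to $q$. In each of these at most one factor lies outside $L^1$. So $f_1=t^qj_\nu^{*p}$ is in $L^2$, and likewise $f_2=t^{m-q}j_\nu^{*(k-p)}$.

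Put $\tilde f(y)=\int_0^\infty e^{2\ii yt}f(t)\,\dd t$. Poisson's integral \cite[(10.9.4)]{DLMF},
\[
j_\nu(t)=\frac1{\sqrt\pi\,\Gamma(\nu+\frac12)}\int_{-1}^1e^{-2\ii xt}(1-x^2)^{\nu-1/2}\,\dd x,
\]
shows that $\tilde j_\nu=\sqrt\pi\,L/(2\Gamma(\nu+\frac12))$. Multiplication by $t$ corresponds to $-\frac{\ii}2\partial_y$. Because $f_1$ and $f_2$ are both supported on $(0,\infty)$, we have $\int_\R\tilde f_1\tilde f_2\,\dd y=0$. Plancherel's theorem can therefore be written as
\[
\int_0^\infty f_1f_2\,\dd t=\frac1\pi\int_\R\tilde f_1\,\Big(\overline{\tilde f_2}-(-1)^{k-p+m-q}\tilde f_2\Big)\,\dd y.
\]
Up to the stated constant, the integrand is that of \eqref{S2}. It vanishes for $|y|>1$, where $\overline L=-L$.
\end{proof}

For the uniform distributions the integral in \eqref{S2} is elementary. The proof of the next result gives the finite procedure that evaluates it.

\begin{corollary}\label{closed}
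Let $V$ be the volume of the convex hull of $N+2$ independent uniform points in the unit ball of $\R^N$, or on the unit sphere of $\R^N$ with $N\ge3$. For every positive integer $m$ we have $\langle V^m\rangle\in\Q[\pi,1/\pi]$. If $N$ is odd and $m$ is even, then $\langle V^m\rangle$ is rational. If $N$ is even and $m$ is odd, then $\pi^{N/2}\langle V^m\rangle$ is rational.
\end{corollary}

\begin{proof}
Here $\gamma$ is $N/2$ or $N/2-1$, and $\gamma\ge\frac12$. Suppose first that $N+m$ is odd. Then $\nu$ is an integer and $q\le\nu-1$. Let $w=\sqrt{1-y^2}+\ii y$, which maps the upper half plane onto the right half of the unit disc. We claim that
\begin{equation}\label{poly}
L=4^{1-\nu}\sum_{j=0}^{\nu-1}\binom{2\nu-1}{\nu-1-j}w^{2j+1}.
\end{equation}
Both sides are holomorphic in the upper half plane, continuous up to the boundary, and zero at infinity. For $y=\sin\theta$ we have $w=e^{\ii\theta}$, and both have real part $\cos^{2\nu-1}\theta$. For real $y$ with $|y|>1$ both are purely imaginary. The maximum principle now gives \eqref{poly}.

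In the variable $w$ we have $-\ii\partial_y=2w^2(1+w^2)^{-1}\partial_w$, an operator which reverses parity. By \eqref{decay}, $t^{\nu-1}j_\nu$ is integrable, so the first $\nu-1$ derivatives of $L$ are bounded on the real line. They thus have no poles at $w=\pm\ii$, and $(-\ii\partial_y)^iL$ is a polynomial in $w$ over $\Q$ for $i\le q$. On $[-1,1]$ we have $\bar w=1/w$ and $\dd y=\frac12(w+1/w)\,\dd\theta$. So \eqref{S2} becomes the integral over $|\theta|\le\pi/2$ of a Laurent polynomial in $w$ over $\Q$. All its exponents have the parity of $k+m+1$, which is even, and the integral is therefore $\pi$ times the constant term. Finally, $\sqrt\pi/\Gamma(\nu+\frac12)$ is rational, and \eqref{C1} lies in $\Q$ for $N$ odd and in $\pi^{-N/2}\Q$ for $N$ even.

Now suppose that $N+m$ is even. Then $d=\nu-\frac12$ is an integer and $q\le d$. Polynomial division in the definition of $L$ gives, on $(-1,1)$,
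\[
L=(1-y^2)^d\Big(1+\frac{\ii}\pi\lambda\Big)+\frac{\ii}\pi\int_{-1}^1\frac{(1-x^2)^d-(1-y^2)^d}{y-x}\,\dd x,\qquad\lambda=\log\frac{1+y}{1-y},
\]
and the last integral is a polynomial in $y$ over $\Q$. Since $\lambda'=2/(1-y^2)$ and $q\le d$, the integrand of \eqref{S2} is a polynomial in $y$, $\lambda$ and $1/\pi$ over $\Q(\ii)$. Differentiating
\[
\int_{-1}^1(1+y)^je^{s\lambda}\,\dd y=\frac{2^{j+1}}{(j+1)!}\,\frac{\pi s}{\sin\pi s}\prod_{i=1}^j(i+s)
\]
at $s=0$ shows that every monomial in $y$ and $\lambda$ integrates to an element of $\Q[\pi^2]$. By \eqref{C1}, the prefactor in \eqref{S2} lies in $\Q$ for $N$ even and in $\pi^{(N+1)/2}\Q$ for $N$ odd. Taking real parts finishes the proof.
\end{proof}

\begin{remark}
For four points in the unit disc, $m=1$ gives $\langle V\rangle=35/(24\pi)$, which is twice the classical mean area of a random triangle, as it must be. For $m=3$ we have $C=54/\pi$ and $L=(10w+5w^3+w^5)/16$. The sum over $p$ in \eqref{S2} equals $1275\pi/8$, and so $\langle V^3\rangle=17/(25\pi)$. For five points in the unit ball of $\R^3$ the same procedure gives
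\[
\langle V^2\rangle=\frac{121}{4845},\qquad\langle V^4\rangle=\frac{31439132}{18428563125}.
\]
Integrals of products of powers of a function and of its complex conjugate also occur in the formulas of Kabluchko and Panzo \cite{KP25} for the combinatorial type of $N+2$ beta distributed points.
\end{remark}

\subsection{Moments of Intrinsic Volumes --- Any Number of Points}
The dimension of the integral \eqref{B} grows with $k$ and $N$. For integer moments this can be avoided by applying \eqref{BP} to auxiliary vectors, one for each factor of the moment. From now on $\beta=1$, the number $k\ge1$ is arbitrary, and $K$ is the convex hull of $x_1,\dots,x_k\in\R^N$.

Let $\kappa_j$ be the volume of the unit ball $B_j$. The intrinsic volumes are defined by Steiner's formula $\operatorname{vol}(K+\rho B_N)=\sum_j\kappa_{N-j}V_j(K)\rho^{N-j}$. Thus $V_N=V$, and for $k\le N+1$ the volume of the simplex is $V_{k-1}$. We collect them in the polynomial
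\[
S_K(\rho)=\sum_{j=0}^Nj!\,\kappa_{N-j}V_j(K)\,\rho^{N-j}=\int_0^\infty e^{-\lambda}\operatorname{vol}(\lambda K+\rho B_N)\,\dd\lambda.
\]
Let $\varphi$ be the standard normal density and $\Psi(y)=\int_y^\infty\varphi$. Let $H(t)$ be the Hessian matrix of $\omega(t)=(1+\|t\|^2)^{1/2}$, and put $\tilde x=(1,x)$. The first step uses a known device, which is to compute the volume of a convex set as the integral of a Hessian determinant; see \cite{Gr90}.

\begin{proposition}\label{hess}
For any $x_1,\dots,x_k\in\R^N$ and $\rho\ge0$, and with $y_i=s+t\cdot x_i$,
\begin{equation}\label{H}
S_K(\rho)=\int_{\R\times\R^N}\det\Big(\sum_{i=1}^k\frac{\varphi(y_i)}{\Psi(y_i)}\tilde x_i\tilde x_i^T+\rho\,\big(0\oplus H(t)\big)\Big)\prod_{i=1}^k\Psi(y_i)\,\dd s\,\dd t.
\end{equation}
\end{proposition}

\begin{proof}
Let $\rho>0$. The function $f=-\log\Psi$ increases from $0$ to $\infty$, with $f'=\varphi/\Psi>0$. Let $f_1$ be a primitive of $f$. The matrix in \eqref{H} is positive definite and is the Hessian of $\sum_if_1(y_i)+\rho\,\omega(t)$. So the gradient
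\[
(s,t)\mapsto\sum_if(y_i)\tilde x_i+\rho\,(0,\nabla\omega(t))
\]
is a diffeomorphism onto its image.

The image is contained in the set of points $\sum\lambda_i\tilde x_i+\rho(0,v)$ with all $\lambda_i>0$ and $\|v\|<1$. Each such point is attained, because
\[
\sum_i\big(f_1(y_i)-\lambda_iy_i\big)+\rho\,\big(\omega(t)-v\cdot t\big)
\]
tends to infinity with $(s,t)$ and so has a critical point. The image is therefore
\[
\{(\lambda,z):\lambda>0,\ \operatorname{dist}(z,\lambda K)<\rho\}.
\]
The integral of $e^{-\lambda}$ over this set is $S_K(\rho)$, and $e^{-\lambda}$ pulls back to $\prod\Psi(y_i)$. This proves \eqref{H} for $\rho>0$. The integrand increases with $\rho$, so the case $\rho=0$ follows by dominated convergence.
\end{proof}

We now average a product of $m$ copies of \eqref{H}. Writing the determinants in anticommuting variables decouples the points, and orthogonal invariance then removes all but $m$ coordinates. This is the strategy of the supersymmetry method in random matrix theory \cite{LSZ08}, although we need only elementary exterior algebra.

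Fix $m\ge1$, put $p=\min(m,N)$ and $d=N-p$, and split a point as $x=(\xi,z)\in\R^p\times\R^d$. Set $e_0=1$, and for $q\ge1$ set
\[
e_q(z)=\frac{\|z\|^{2q}}{d(d+2)\cdots(d+2q-2)},
\]
to be read as zero if $d=0$. Introduce anticommuting generators $\theta_{j,\alpha}$ for $0\le j\le p$ and $1\le\alpha\le2m$, and let $\int\dd\theta$ extract the coefficient of $\prod_j(\theta_{j,1}\cdots\theta_{j,2m})$. Put $\chi_\alpha=\theta_{0,\alpha}+\sum_{j=1}^p\xi_j\theta_{j,\alpha}$, and let $\chi_J$ be the product of the $\chi_\alpha$, $\alpha\in J$, in increasing order. Let $\Omega$ be an antisymmetric $2m\times2m$ matrix of commuting indeterminates, with principal submatrices $\Omega_I$. Let $\partial_\Omega$ be the antisymmetric matrix with entries $\partial/\partial\Omega_{\alpha\alpha'}$ above the diagonal.

For $s\in\R^m$ and $T=[t_\mu]_{\mu=1}^m\in\M_{p\times m}$ define
\begin{align*}
\Phi&=\sum_{E}\sum_{I,J}\operatorname{sgn}(I,J)\Pf(\Omega_I)\Big\langle e_{\#I/2}(z)\,\chi_J\prod_{\mu\in E}\varphi(s_\mu+t_\mu\cdot\xi)\prod_{\mu\notin E}\Psi(s_\mu+t_\mu\cdot\xi)\Big\rangle,\\
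\Xi&=\sum_{\mu=1}^m\rho_\mu\Big(\sum_{i,j=1}^pH_{ij}(t_\mu)\,\theta_{i,2\mu-1}\theta_{j,2\mu}+\frac{\Omega_{2\mu-1,2\mu}}{\omega(t_\mu)}\Big).
\end{align*}
Here $E$ runs over the subsets of $\{1,\dots,m\}$, and $(I,J)$ over the splittings of $\{2\mu-1,2\mu:\mu\in E\}$ into two disjoint, possibly empty, sets of even size. The sign is that of the permutation which lists $I$ and then $J$, each in increasing order. The average in $\Phi$ is over a single point $x$.

\begin{proposition}\label{allk}
Let $k,N,m\ge1$. Let $x_1,\dots,x_k$ be independent copies of a random point $x\in\R^N$ whose law is invariant under $\mathrm O(N)$ and satisfies $\langle\|x\|^{2m}\rangle<\infty$. Then for $\rho_1,\dots,\rho_m\ge0$,
\begin{multline}\label{A}
\Big\langle\prod_{\mu=1}^mS_K(\rho_\mu)\Big\rangle=\prod_{i=0}^{p-1}\frac{\sigma_{N-i}}{\sigma_{p-i}}\int_{\R^m}\dd s\int_{\M_{p\times m}}(\dd T)\,|T|^{N-p}\\
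\times\int\dd\theta\;\Pf(\partial_\Omega)^{N-p}\big(e^{\Xi}\,\Phi^k\big)\Big|_{\Omega=0}.
\end{multline}
In particular, putting $\Xi=0$ on the right gives $\langle(N!V)^m\rangle$.
\end{proposition}

\begin{proof}
The set $K$ lies in the zonotope $\sum_i[0,x_i]$, so $V_j(K)\le\prod_i(1+\|x_i\|)$ and the left-hand side is finite. By \eqref{H} and Tonelli's theorem, it is the integral over $s\in\R^m$ and $t_1,\dots,t_m\in\R^N$ of the average $D(s,t)$ of a product of $m$ non-negative integrands. The function $D$ is unchanged when the same orthogonal map is applied to all the $t_\mu$. If $m<N$, then \eqref{BP} allows us to restrict the $t_\mu$ to $\R^p$, at the cost of the constant and the factor $|T|^{N-p}$ in \eqref{A}. If $m\ge N$, then $p=N$ and there is nothing to reduce. It remains to identify $D$ with the second line of \eqref{A} when all $t_\mu\in\R^p$.

Enlarge the set of generators to $\theta_{j,\alpha}$ with $0\le j\le N$. For any matrix $W$, the coefficient of $\prod_j\theta_{j,2\mu-1}\theta_{j,2\mu}$ in $\exp(\sum W_{ij}\theta_{i,2\mu-1}\theta_{j,2\mu})$ is $\det W$. Index the coordinates of $z$ by $p+1,\dots,N$, and put
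\[
\eta_\alpha=\sum_{j>p}z_j\theta_{j,\alpha},\qquad\psi_\alpha=\eta_\alpha+\chi_\alpha,\qquad\Omega'_{\alpha\alpha'}=\sum_{j>p}\theta_{j,\alpha}\theta_{j,\alpha'}.
\]
For $t\in\R^p$, the $N\times N$ Hessian of $\omega$ is the direct sum of the $p\times p$ Hessian and $\omega(t)^{-1}$ times the identity. The terms involving $\rho_\mu$ therefore contribute $e^\Xi$, evaluated at $\Omega=\Omega'$. Since $(\psi_{2\mu-1}\psi_{2\mu})^2=0$, each point contributes the even factor
\begin{equation}\label{one}
\prod_{\mu=1}^m\Big(\Psi(s_\mu+t_\mu\cdot\xi)+\varphi(s_\mu+t_\mu\cdot\xi)\,\psi_{2\mu-1}\psi_{2\mu}\Big).
\end{equation}
Its coefficients are integrable by the moment assumption. By independence, the average of the product of these $k$ factors is the $k$-th power of the average of \eqref{one}.

In the expansion of \eqref{one}, the term labelled by $E$ contains
\[
\prod_{\mu\in E}\psi_{2\mu-1}\psi_{2\mu}=\sum_{I,J}\operatorname{sgn}(I,J)\,\eta_I\chi_J,
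\]
where for the moment $\#I$ may be odd. Given $\xi$ and $\|z\|$, the direction of $z$ is uniform. Averaging over it removes the terms with $\#I$ odd. It replaces $z_{j_1}\cdots z_{j_{2q}}$ by $e_q(z)$ times the sum, over all pairings of the indices, of the corresponding products of Kronecker deltas. Bringing paired generators together produces the sign of the pairing, so $\eta_I$ is replaced by $e_{\#I/2}(z)\Pf(\Omega'_I)$. Thus the average of \eqref{one} is $\Phi$ evaluated at $\Omega'$, and $D$ is the top coefficient of $e^\Xi\Phi^k$ at $\Omega=\Omega'$.

Finally, for any formal power series $f$, Taylor's formula gives
\[
f(\Omega')=\prod_{j>p}\exp\Big(\sum_{\alpha<\alpha'}\theta_{j,\alpha}\theta_{j,\alpha'}\frac{\partial}{\partial\Omega_{\alpha\alpha'}}\Big)f(\Omega)\Big|_{\Omega=0}.
\]
The coefficient of $\theta_{j,1}\cdots\theta_{j,2m}$ in the $j$-th factor is $\Pf(\partial_\Omega)$. Extracting it for the $N-p$ values $j>p$ gives \eqref{A}.
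\end{proof}

\begin{remark}
The coefficients of the left-hand side of \eqref{A} give all the joint moments $\langle V_{j_1}(K)\cdots V_{j_m}(K)\rangle$. The integral over $(s,T)$ has dimension at most $m(m+1)$. When $m\le N$ its integrand is invariant under $T\mapsto OT$ for $O\in\mathrm O(m)$, and polar decomposition of $T$ lowers the dimension to $m(m+3)/2$. The number of coefficients of $\Phi$ is bounded in terms of $m$, and each is an average over the $p+1$ variables $(\xi,\|z\|)$. The second line of \eqref{A} is a finite algebraic operation on these coefficients, although its length does depend on $N$ and $k$.
\end{remark}

\begin{remark}
For a standard Gaussian point, integration by parts in $\xi$ expresses the coefficients of $\Phi$ through the $s$-derivatives of $\langle\prod_\mu\Psi(s_\mu+t_\mu\cdot\xi)\rangle$. This is the upper orthant probability of a centred normal vector with covariance $I+T^TT$. As a check, take $m=1$, $\rho_1=0$ and $k\ge N+1$. The second line of \eqref{A} is then
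\[
\frac{k!}{(k-N-1)!}\,\omega^{-N-3}\,\varphi(s/\omega)^{N+1}\,\Psi(s/\omega)^{k-N-1},\qquad\omega=\omega(t).
\]
Rescaling $s$ and integrating over $t$ gives the classical mean volume of a Gaussian polytope,
\[
\langle V\rangle=\frac{\kappa_N\,k!}{N!\,(k-N-1)!}\int_\R\varphi(s)^{N+1}\Psi(s)^{k-N-1}\,\dd s,
\]
which for $N=2,3$ goes back to Efron \cite{Ef65}.
\end{remark}

\end{document}
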